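\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ta}{\tilde\alpha}

\title{The Regret Bound for W-SparQ-GP-UCB:\\ A Short Proof and Its Exact Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
W-SparQ-GP-UCB is a Gaussian process bandit algorithm designed by Mauduit, Berthier and Simonetto for objectives that drift with exponent $\alpha$. Their main theorem asserts regret $\tilde\cO(T^{(1+3\ta)/2})$ for any window parameter $\ta<1/3$, with a vanishing number of expert queries per round. Their argument uses determinantal point processes, Nystr\"om approximations and Kullback--Leibler bounds. We give a short proof that uses none of these. The theorem cannot be recovered in all the generality claimed: for the algorithm as specified, we prove it when $\alpha\le\ta/(1-2\ta)$ and give a counterexample for every larger $\alpha$. If the exponent passed to the algorithm is capped at this value, our proof gives both claimed bounds for the larger $\alpha$ as well. The starting point is that the independence hypothesis of the drift model makes the objective constant from the third round on.
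\end{abstract}

\section{Introduction}

A learner who optimizes a changing function from noisy evaluations must decide how long to trust each of them. Uncertainty injection does this by treating old observations as noisier than recent ones. \citet{MBS} combine it with restarts: their algorithm, W-SparQ-GP-UCB, works in windows of growing length and opens each window by asking an expert to re-evaluate a few past inputs.

Let $\alpha$ be the drift exponent and $0<\ta<1/3$ the window parameter. Their main result (Theorem~15, the regret bound for W-SparQ-GP-UCB) states that the dynamic regret $R_T$ satisfies, with probability at least $1-\delta$,
\begin{equation}\label{claimR}
R_T=\cO\left(\sqrt{T^{2\ta+1}\,d\log^{d+1}T\,\Big(\log\tfrac1\delta+d\,T^{\ta}\log^{d+1}T\Big)}\right),
\end{equation}
and that the number $N_T$ of expert queries satisfies
\begin{equation}\label{claimN}
N_T/T=\cO\big(T^{-\ta/\alpha}\log^dT\big).
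\end{equation}
They intend the algorithm for $\alpha\ge1/3$. We allow any $\alpha>\ta$.

In this article, we prove \eqref{claimR} and \eqref{claimN} directly, wherever they are true. The dividing line is
\[
\alpha^*=\frac{\ta}{1-2\ta}\in(\ta,1).
\]

\subsection{Related work}

The analysis of GP-UCB through the information gain is due to \citet{Srinivas}. We use it in the feature-space form familiar from linear bandits \citep{Dani,APS}. \citet{Bogunovic} and \citet{Zhou} analyze restarted GP-UCB one block at a time, and the latter is the closest precedent for our treatment of windows. \citet{Russac} use the fact that down-weighted observations enter the noise covariance with squared weights, which also matters here.

Expert queries were introduced by \citet{MBSexp}. That paper and \citet{MBS} compare the algorithm's posterior with a virtual one, built from refreshed values at all past inputs, through the sparse approximation bounds of \citet{Burt}. This comparison is not valid (Remark~\ref{rem:gap}). We know of no other proof or correction of \eqref{claimR}.

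Our concentration lemma uses the hyperbolic cosine supermartingale of \citet{Pinelis}, which \citet{MGR} applied to self-normalized sums. We pay for the rounds in which the confidence interval fails, as \citet{Mandl} do in a Bayesian drift model. Our counterexample is related to the observation of \citet{Banerjee} that curved action sets force a low-regret learner to spread its actions.

\subsection{Contributions}

We write $a$ for the exponent given to the algorithm as an input. \citet{MBS} take $a=\alpha$.
\begin{enumerate}
\item \textbf{A short proof.} Theorem~\ref{thm:upper} gives \eqref{claimR} and \eqref{claimN} for the unmodified algorithm when $\alpha\le\alpha^*$. It holds for any rule that selects the expert's points. The only estimate we import is the standard bound on the information gain.
\item \textbf{A repair.} For every $\alpha>\ta$, the same theorem gives \eqref{claimR} and \eqref{claimN} under the original assumptions, with the input $a=\min\{\alpha,\alpha^*\}$. Nothing else in the algorithm changes.
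\item \textbf{Sharpness.} Theorem~\ref{thm:lower} shows that \eqref{claimR} fails for every $a>\alpha^*$. Thus the cases of the original statement that we do not prove are false.
\end{enumerate}
Table~\ref{tab} collects the rates. For the value $\ta=1/4$ used in the experiments of \citet{MBS}, the threshold is $\alpha^*=1/2$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Regret of W-SparQ-GP-UCB with input $a$, where $\nu=\ta/a-\ta$.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Regime}&\textbf{Upper bound}&\textbf{Lower bound} (Thm.~\ref{thm:lower})&\textbf{Bound \eqref{claimR}}\\ \hline
$\ta<a\le\alpha^*$&$\tilde\cO(T^{1-\nu/2})$ (Thm.~\ref{thm:upper})&$\Omega(T^{1-\nu/2}/\log T)$&holds\\ \hline
$\alpha^*<a<1$&$\tilde\cO(T^{1-\nu/2})$ (Thm.~\ref{thm:upper})&$\Omega(T^{1-\nu/2}/\log T)$&fails\\ \hline
$a=1$&$\cO(T)$&$\Omega(T/\log T)$&fails\\ \hline
$a>1$&$\cO(T)$&$\Omega(T)$&fails\\ \hline
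\end{tabular}
\end{table}

\section{Problem setting}

\subsection{Assumptions on the objective}

Let $\D\subset\mathbb R^d$ be compact and convex, and let $k(x,x')=M_k^2\exp(-\|x-x'\|^2/2l^2)$. Write $\Hk$ for its reproducing kernel Hilbert space and $\phi(x)=k(x,\cdot)$, so that $g(x)=\langle g,\phi(x)\rangle$ and $\|\phi(x)\|=M_k$.

In round $t$ the learner plays a point $x_t$, chosen from the data of earlier rounds. Any evaluation at $x$ in round $t$, by the learner or the expert, returns $f_t(x)$ plus $\mathcal N(0,\sigma^2)$ noise. This noise is independent of the sequence $(f_s)$ and of everything drawn before. The regret is
\[
R_T=\sum_{t=1}^Tr_t,\qquad r_t=\max_\D f_t-f_t(x_t).
\]
The two assumptions are those of \citet{MBS}.

\begin{assumption}[Spatial regularity]\label{as1}
Almost surely, $f_t\in\Hk$ and $\|f_t\|\le B$ for all $t$.
\end{assumption}

\begin{assumption}[Temporal variability]\label{as2}
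For $s<t$ and $x\in\D$, the variable $v_{s,t}(x)=f_s(x)-f_t(x)$ is centered and sub-Gaussian with variance proxy $\sigma^2(t-s)^\alpha$. For each $t$ and $x$, the variables $(v_{s,t}(x))_{s<t}$ are independent.
\end{assumption}

The original assumption says ``variance''. We read it as a variance proxy, as its authors do in their Example~3 and Remark~6. With exact variances their theorem is true but empty, since $v_{1,2}=v_{1,3}-v_{2,3}$ would give $\sigma^2=2^\alpha\sigma^2+\sigma^2$.

\subsection{A consequence of independence}

\begin{lemma}[The objective stops moving]\label{lem:freeze}
Under Assumptions~\ref{as1}--\ref{as2}, almost surely $f_t=f_3$ for all $t\ge3$.
\end{lemma}

\begin{proof}
Fix $x$ and $t\ge3$. Independence at time $t$, and then at time $t+1$, gives
\[
0=\operatorname{Cov}(v_{1,t},v_{2,t})
=\operatorname{Cov}(v_{1,t+1}-v_{t,t+1},\,v_{2,t+1}-v_{t,t+1})
=\operatorname{Var}(v_{t,t+1}).
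\]
Since $v_{t,t+1}$ is centered, $f_t(x)=f_{t+1}(x)$ almost surely. Apply this on a countable dense subset of $\D$ and use continuity.
\end{proof}

We write $f=f_3$ from now on. The lemma shows that no result under these assumptions, ours included, concerns a persistently moving objective. In particular, the assumptions exclude random walks.

\begin{remark}[Independence cannot be dropped]\label{rem:indep}
Take a nonconstant $g$ with $\|g\|\le B$ and $2\|g\|_\infty^2\le\sigma^2$, and let $f_t=\pm g$ with independent fair signs. Every requirement other than the independence of the $v_{s,t}$ holds. But $x_t$ is independent of the sign of round $t$, so every algorithm has $\E r_t=(\max g-\min g)/2$, however many expert queries it makes. This is the usual obstruction under a linear variation budget \citep[Proposition~1]{Besbes}.
\end{remark}

\section{The W-SparQ-GP-UCB algorithm}

\subsection{Algorithm overview}

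Fix $0<\ta<1/3$, $a>\ta$ and $0<\delta\le1$, and set
\[
\kappa=\ta/a,\qquad \nu=\kappa-\ta,\qquad b=\sqrt{2\log(2/\delta)}.
\]
Windows start at the times $t_1=1$ and $t_{j+1}=t_j+\lfloor t_j^\kappa\rfloor+1$, so that $t_2=3$. After playing $x_t$, the algorithm does the following.
\begin{enumerate}
\item If $t$ starts a window, it replaces its data by expert evaluations at $Q_t$ past inputs, where $Q_t\le t$ is a prescribed number with $Q_t=\cO(\log^dt)$. Otherwise, it appends its observation at $x_t$ to the data.
\item Let $z_1,\dots,z_n$ be the inputs now held, in order of evaluation. If $z_i$ was evaluated in round $s$, it has \emph{age} $\tau_i=t-s$ and is assigned the noise variance $\lambda_i=\sigma^2(1+\tau_i^a)$. With $\Sigma=\operatorname{diag}(\lambda_i)$ and the kernel matrix $K$ of these inputs, the algorithm computes the posterior mean $\mu_t$ and standard deviation $\sigma_t$.
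\item It chooses $x_{t+1}\in\arg\max_\D(\mu_t+\beta_{t+1}\sigma_t)$, where
\[
\beta_{t+1}=B+\sqrt{b^2+\log\det(I+\Sigma^{-1}K)}.
\]
\end{enumerate}
This is the exploration parameter of \citet{MBS}, evaluated on the data held. They select the expert's points by a determinantal point process; we allow any rule based on the past.

\paragraph{Feature-space form.}
Write $\|g\|_A^2=\langle g,Ag\rangle$, and let $\epsilon_i$ be the noise in the evaluation at $z_i$. For the data of round $t$, put
\[
V_{t,i}=I+\sum_{p\le i}\frac{\phi(z_p)\phi(z_p)^*}{\lambda_p},\qquad V_t=V_{t,n},\qquad
\xi_t=\sum_{i\le n}\frac{\epsilon_i\phi(z_i)}{\lambda_i},\qquad Z_t=\|\xi_t\|_{V_t^{-1}}.
\]
Then $\sigma_t(x)=\|\phi(x)\|_{V_t^{-1}}$ and $\det V_t=\det(I+\Sigma^{-1}K)$. For $t\ge3$ all the data are evaluations of $f$, by Lemma~\ref{lem:freeze}. The ridge regression formula and Cauchy--Schwarz give
\begin{equation}\label{eq:error}
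\mu_t=(I-V_t^{-1})f+V_t^{-1}\xi_t,\qquad |\mu_t(x)-f(x)|\le(B+Z_t)\,\sigma_t(x).
\end{equation}

\paragraph{Information gain.}
Let $\gamma_T$ be the maximum of $\log\det(I+\sigma^{-2}K)$ over the kernel matrices of lists of at most $T$ points of $\D$. By \citet[Theorem~5]{Srinivas}, $\gamma_T=\cO(\log^{d+1}T)$. Since $\lambda_i\ge\sigma^2$ and $n\le t$, we have $\log\det V_t\le\gamma_T$ for $t\le T$. We also use the elliptical potential inequality: if $G_i=I+\sum_{p\le i}\psi_p\psi_p^*$, then
\begin{equation}\label{eq:pot}
\sum_{i\le n}\|\psi_i\|_{G_i^{-1}}^2=\sum_{i\le n}\Big(1-\frac{\det G_{i-1}}{\det G_i}\Big)\le\log\det G_n.
\end{equation}

\subsection{Regret and query complexity}

We first bound the posterior variances, deterministically and for any $a>\ta$. Fix a horizon $T$. Each interval $[2^p,2^{p+1})$ contains at most $1+2^{p(1-\kappa)}$ window starts. Hence the number $J$ of windows begun by time $T$ satisfies
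\begin{equation}\label{eq:count}
J=\cO(T^{1-\kappa}),\qquad\text{and so}\qquad N_T=\cO(T^{1-\kappa}\log^dT).
\end{equation}
Ages are at most $T^\kappa$, so every assigned variance is at most $\Lambda=\sigma^2(1+T^{\ta})$.

For window $j$, list as $z_1,z_2,\dots$ the expert's points followed by $x_{t_j+1},\dots,x_{\min(t_{j+1},T)}$. The list has at most $T$ entries. In each round $t<T$ of the window, the data form an initial segment of it and $x_{t+1}$ is the next entry. Define
\[
U_i=I+\Lambda^{-1}\sum_{p\le i}\phi(z_p)\phi(z_p)^*,\qquad u_i=\|\phi(z_i)\|_{U_i^{-1}}^2,
\]
and let $P_T$ be the sum of the $u_i$ over all entries of all windows. Note that $V_{t,i}\succeq U_i$.

\begin{lemma}[Sum of variances]\label{lem:var}
With $c=1+M_k^2/\sigma^2$,
\[
\sum_{t<T}\sigma_t^2(x_{t+1})\le cP_T,\qquad P_T\le J\Lambda\gamma_T=\cO(T^{1-\nu}\log^{d+1}T).
\]
\end{lemma}

\begin{proof}
If $x_{t+1}$ is entry $i$, then $V_t\succeq U_{i-1}\succeq U_i/c$, so $\sigma_t^2(x_{t+1})\le cu_i$. By \eqref{eq:pot}, each window contributes at most $\Lambda\gamma_T$ to $P_T$.
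\end{proof}

Next we control the noise term $Z_t$. For the data of round $t$, set
\[
h_i=\lambda_i^{-1}\|\phi(z_i)\|^2_{V_{t,i}^{-1}},\qquad \omega_t=\sum_{i\le n}\frac{h_i}{1+\tau_i^a}.
\]

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, every $t\ge3$ with $Z_t>b$ has $\omega_t>1/\log_2(2t^2)$.
\end{lemma}

\begin{proof}
In any Hilbert space,
\[
\tfrac12\big(\cosh\|p+q\|+\cosh\|p-q\|\big)\le\cosh\|p\|\,\cosh\|q\|.
\]
Indeed, $s\mapsto\cosh\sqrt s$ is convex, so for given $\|p\|$ and $\|q\|$ the left side increases with $|\langle p,q\rangle|$, and collinear vectors give equality.

Fix $t$ and $\theta>0$. Let $Z^{(i)}$ be the $V_{t,i}^{-1}$-norm of the sum of the first $i$ terms of $\xi_t$. In this norm, the sum of the first $i-1$ terms has length at most $Z^{(i-1)}$, and term $i$ has length $|\epsilon_i|\sqrt{h_i/\lambda_i}$. Condition on everything that precedes the draw of $\epsilon_i$. Since $\epsilon_i$ is a centered Gaussian, the inequality above gives
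\[
\E\big[\cosh(\theta Z^{(i)})\mid\text{past}\big]\le\cosh(\theta Z^{(i-1)})\exp\Big(\frac{\theta^2h_i}{2(1+\tau_i^a)}\Big).
\]
Iterating, $\E[\cosh(\theta Z_t)e^{-\theta^2\omega_t/2}]\le1$. Take $w=1/\log_2(2t^2)$ and $\theta=b/w$. By Markov's inequality,
\[
\Pr(Z_t>b,\ \omega_t\le w)\le2e^{-b^2/(2w)}=2(\delta/2)^{1+2\log_2t}\le\delta/t^2.
\]
Sum over $t\ge3$.
\end{proof}

\begin{theorem}[Regret and queries]\label{thm:upper}
Let Assumptions~\ref{as1}--\ref{as2} hold, and run W-SparQ-GP-UCB with $\ta<a<1$. Then $N_T/T=\cO(T^{-\ta/a}\log^dT)$. With probability at least $1-\delta$, for all $T\ge2$,
\begin{equation}\label{eq:main}
R_T\le C\,T^{1-\nu/2}\sqrt{\log^{d+1}T\,\Big(\log\tfrac1\delta+\log^{d+1}T\Big)},
\end{equation}
where $C$ does not depend on $T$, $\delta$ or $(f_t)$. In particular, \eqref{claimR} and \eqref{claimN} hold for every $\alpha>\ta$ with the input $a=\min\{\alpha,\alpha^*\}$. For $\alpha\le\alpha^*$, this is the original input $a=\alpha$.
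\end{theorem}

\begin{proof}
The query bound is \eqref{eq:count}. For the regret, work on the event of Lemma~\ref{lem:conc}. Call a round $3\le t<T$ \emph{good} if $Z_t\le b$, and \emph{bad} otherwise.

\paragraph{Good rounds.}
By \eqref{eq:error}, $|\mu_t-f|\le\beta_{t+1}\sigma_t$ on $\D$. The choice of $x_{t+1}$ then gives
\[
\max_\D f\le\mu_t(x_{t+1})+\beta_{t+1}\sigma_t(x_{t+1})\le f(x_{t+1})+2\beta_{t+1}\sigma_t(x_{t+1}).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:var}, the sum of $r_{t+1}$ over good rounds is at most
\[
2\big(B+\sqrt{b^2+\gamma_T}\big)\sqrt{cTP_T},
\]
which is bounded as in \eqref{eq:main}.

\paragraph{Bad rounds.}
Let $L=2\log_2(2T^2)$ and $m=\lceil(L\gamma_T)^{1/a}\rceil$. A bad round has $\omega_t>2/L$. By \eqref{eq:pot}, $\sum_ih_i\le\gamma_T$, so observations of age at least $m$ contribute at most $1/L$ to $\omega_t$. Since $h_i\le u_i/\sigma^2$, a bad round therefore has
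\[
\sum_{i:\,\tau_i<m}u_i>\sigma^2/L.
\]
Each observation has age less than $m$ in at most $m$ rounds. So there are at most $mLP_T/\sigma^2$ bad rounds. This is $\cO(T^{1-\nu/2})$, because $m$ and $L$ are polylogarithmic in $T$ and $a<1$ gives $\nu>0$. Each bad round contributes $r_{t+1}\le2BM_k$, and $r_1,r_2,r_3$ obey the same bound. This proves \eqref{eq:main}.

\paragraph{The claimed rates.}
The condition $a\le\alpha^*$ is equivalent to $2-\nu\le1+3\ta$. Under it, \eqref{eq:main} implies \eqref{claimR}, with a constant free of $\delta$, as soon as $\log^{d+1}T\ge\log(1/\delta)$. Finally, $a\le\alpha$ gives $T^{-\ta/a}\le T^{-\ta/\alpha}$, and hence \eqref{claimN}.
\end{proof}

\begin{remark}[Uniformity in $\delta$]
With the smaller input $a=\min\{\alpha,\ta/(1-\ta)\}$ we have $2-\nu\le1+2\ta$. Then \eqref{eq:main} implies \eqref{claimR} with one constant for all $T\ge2$ and all $\delta$, and \eqref{claimN} still holds.
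\end{remark}

\section{Lower bounds on the regret of the algorithm}

This section shows that the cap $\alpha^*$ cannot be raised. It is not needed for Theorem~\ref{thm:upper}.

\paragraph{Setting and notation.}
Take $\D=[-1,1]$, $M_k=l=B=1$, $\sigma=1/10$, and
\begin{equation}\label{eq:inst}
f_t(x)=f(x)=e^{-x^2/2}\qquad\text{for all }t.
\end{equation}
Since $f=\phi(0)$ and $v_{s,t}=0$, Assumptions~\ref{as1}--\ref{as2} hold for every $\alpha$. Moreover $r_t\ge x_t^2/3$. Differentiating the kernel gives $\|\phi'(x)\|=1$ and $\|\phi''(x)\|=\sqrt3$. We measure the distance from the next action to the data of round $t$ by
\[
A_t=1+\sum_{i\le n}(z_i-x_{t+1})^2/\lambda_i.
\]

\begin{lemma}[The actions keep moving]\label{lem:move}
Suppose that $t$ does not start a window, $|x_{t+1}|<1$, and $\|\mu_t\|\le\beta_{t+1}$. Then $A_t-1\ge1/(11\,\sigma_t(x_{t+1}))$.
\end{lemma}

\begin{proof}
Let $x=x_{t+1}$ and $p(\cdot)=V_t^{-1/2}\phi(\cdot)$, so that $\sigma_t=\|p\|>0$. Let $q$ be the component of $p'(x)$ orthogonal to $p(x)$. The element $g=\phi'(x)$ is the function $z\mapsto(z-x)e^{-(z-x)^2/2}$, and it satisfies
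\[
\langle V_t^{1/2}g,p(x)\rangle=0,\qquad\langle V_t^{1/2}g,p'(x)\rangle=1,\qquad
\|V_t^{1/2}g\|^2=1+\sum_i\frac{g(z_i)^2}{\lambda_i}\le A_t.
\]
Hence $\|q\|^2\ge1/A_t$, and
\[
\sigma_t''(x)=\frac{\|q\|^2+\langle p(x),p''(x)\rangle}{\|p(x)\|}\ge\frac1{A_t\sigma_t(x)}-\sqrt3.
\]
Since $x$ is an interior maximizer of $\mu_t+\beta_{t+1}\sigma_t$, we also have $\sigma_t''(x)\le-\mu_t''(x)/\beta_{t+1}\le\sqrt3$. Therefore $A_t\sigma_t(x)\ge1/\sqrt{12}$.

The data contain $x_t$ with variance $\sigma^2$, and $\sigma_t$ is $1$-Lipschitz. So
\[
\sigma_t^2(x)\le(\sigma+|x-x_t|)^2\le2\sigma^2A_t.
\]
The last two bounds give $A_t^3\ge1/(24\sigma^2)>(3/2)^3$. Thus $A_t-1\ge A_t/3\ge1/(3\sqrt{12}\,\sigma_t(x))$, and $3\sqrt{12}<11$.
\end{proof}

We need the self-normalized inequality of \citet[Corollary~3.5]{AY}; see also \citet[Theorem~1]{Whitehouse}. Let $(\psi_i)$ be predictable in a separable Hilbert space, let $(\eta_i)$ be adapted, conditionally centered and conditionally $1$-sub-Gaussian, and let $G=I+\sum_{i\le n}\psi_i\psi_i^*$. Then, with probability at least $1-\delta/2$,
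\begin{equation}\label{eq:sn}
\Big\|\sum_{i\le n}\eta_i\psi_i\Big\|_{G^{-1}}^2\le2\log(2/\delta)+\log\det G.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Run W-SparQ-GP-UCB with $a>\ta$ on the instance \eqref{eq:inst}, with any rule for the expert's points. There is $c_0>0$ such that, for each sufficiently large $T$, with probability at least $1-\delta$,
\[
R_T\ge c_0\begin{cases}T^{1-\nu/2}/\log T&\text{if }a<1,\\ T/\log T&\text{if }a=1,\\ T&\text{if }a>1.\end{cases}
\]
In particular, for $\delta<1/2$ the guarantee \eqref{claimR} fails whenever $a>\alpha^*$.
\end{theorem}

\begin{proof}
The objective is constant, so \eqref{eq:error} holds for all $t\ge1$ and gives $\|\mu_t\|\le1+Z_t$. For fixed $t$, apply \eqref{eq:sn} with $\psi_i=\phi(z_i)/\sqrt{\lambda_i}$ and $\eta_i=\epsilon_i/\sqrt{\lambda_i}$. It yields $\Pr(\|\mu_t\|>\beta_{t+1})\le\delta/2$. By Markov's inequality, with probability at least $1-\delta$, at most $T/2$ rounds $t<T$ have $\|\mu_t\|>\beta_{t+1}$. We work on this event.

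If at least $T/8$ of the actions are $\pm1$, then $R_T\ge T/24$ and we are done. Otherwise, since $J=o(T)$, Lemma~\ref{lem:move} applies to at least $T/4$ rounds $t<T$. With $S=\sum_{t<T}\sigma_t(x_{t+1})$, Cauchy--Schwarz gives
\[
\sum_{t<T}(A_t-1)\ge\frac{(T/4)^2}{11\,S}.
\]
We now bound the same sum from above. Let $H=\sigma^{-2}\sum_{0\le\tau\le T^\kappa}(1+\tau^a)^{-1}$. Each expert observation contributes at most $4H$ in total. For the learner's observations, use $(x_s-x_{t+1})^2\le2x_s^2+2x_{t+1}^2$. Their weights $\sigma^{-2}(1+(t-s)^a)^{-1}$ sum to at most $H$ over $s$ for fixed $t$, and over $t$ for fixed $s$. Hence
\[
\sum_{t<T}(A_t-1)\le4HN_T+4H\sum_{t\le T}x_t^2\le H(4N_T+12R_T).
\]
Together, the two bounds give
\[
12R_T+4N_T\ge\frac{T^2}{176\,HS}.
\]
If $a<1$, then $H=\cO(T^\nu)$, and $S=\cO(T^{1-\nu/2}\log T)$ by Lemma~\ref{lem:var}. If $a\ge1$, use $S\le T$, with $H=\cO(\log T)$ for $a=1$ and $H=\cO(1)$ for $a>1$. In each case $N_T=\cO(T^{1-\kappa}\log T)$ is negligible, and the stated bound follows. For $a>\alpha^*$, its exponent exceeds the exponent $(1+3\ta)/2$ of \eqref{claimR}.
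\end{proof}

\begin{remark}[Constant variances]
The failure persists if the regression inside a window uses $\lambda_i=\sigma^2$ at all ages. The same proof, with $\Lambda=\sigma^2$ and $H=\cO(T^\kappa)$, gives $R_T\ge c_0T^{1-\kappa/2}/\log T$. This contradicts \eqref{claimR} when $\kappa<1-3\ta$.
\end{remark}

\begin{remark}[The gap in the original argument]\label{rem:gap}
\citet{MBS} bound the expected Kullback--Leibler divergence between the algorithm's posterior and the virtual one by the trace of a Nystr\"om residual, divided by $\sigma^2$. In \citet{Burt}, such a bound concerns a variational posterior that has few inducing inputs but uses \emph{all} the outputs. It does not hold for regression on a subset of the outputs. For example, let all $t$ inputs equal $z$ and keep one of them. The residual is zero, yet the two posterior variances at $z$ are $(M_k^{-2}+\sigma^{-2})^{-1}$ and $(M_k^{-2}+t\sigma^{-2})^{-1}$.
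\end{remark}

\section{Conclusion}

The regret of W-SparQ-GP-UCB can be bounded with a covariance identity, the potential inequality in each window, and one supermartingale. The resulting exponent is exact. It gives the rate claimed by \citet{MBS} precisely when the input exponent is at most $\ta/(1-2\ta)$, and the upper bound does not rely on the expert's answers. By Lemma~\ref{lem:freeze} and Remark~\ref{rem:indep}, showing that expert queries help to track a moving objective will require a different model of drift.

\end{document}
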